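# A Short Correctness Proof for Washdown with an Amended Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The Washdown algorithm searches for a pure linear measurement model. We show that its correctness theorem is false when its score counts violated tetrad constraints. We then amend the score, leave the algorithm unchanged, and give a short elementary proof that it returns one correct cluster for each latent. We assume a linear acyclic model and a known, faithful covariance matrix. Every observed variable must have a latent parent, and every latent must have three indicators that are pure in the whole model. If the latents are freely correlated and the only impurities are multiple latent parents, the two scores coincide and no amendment is needed.

## 1 Washdown and its score

Building on Silva (2002), the draft *The New Washdown Algorithm* (Silva, n.d.) describes a greedy procedure that clusters observed variables by their latent parents. Its Theorem 1 says that, given three pure indicators per latent, the output is a correct almost pure model containing all the latents. The argument consists of five lemmas and an induction with many cases.

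**That theorem cannot be proved as it stands.** The procedure is driven by a score, which counts the constraints that a candidate model entails and the covariance matrix violates. The draft leaves the notion of constraint unfinished, and its Section 4 suggests counting tetrad constraints. With that count the theorem is false.

We therefore make one change, to the score. We keep the algorithm, the assumptions of the draft's Section 2, and the conclusion. Section 2 gives the proof, which uses no outside result. Section 3 gives the counterexamples, and Section 4 comments on implementation.

The proof is short for two reasons:

- A tetrad constraint can hold for reasons unrelated to clustering. The amended score accepts it only if it comes from *twins*, two variables whose covariances with all other variables are proportional.
- Being twins is an equivalence relation, and the score depends only on its classes. After the first lemma, the proof is about a partition of a finite set and needs no distinction between kinds of impurity.

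The twin criterion is not new. Bing, Bunea and Wegkamp (2020, Proposition 1) use proportional rows to detect parallel loadings when errors are uncorrelated. The FOFC algorithm of Kummerfeld and Ramsey (2016) likewise tests a triple against every other variable. Our Lemma 1 is a close relative of these results. Comparing two removals by exchanging the variables, and expelling a misplaced indicator by adding a foreign one, are ideas from the draft.

Tables 1 and 2 restate the draft's procedures in compact notation. Here $s(S)$ is the score of the one-factor model on $S$, and $s(S_1,S_2)$ is the score of the pure two-factor model with clusters $S_1,S_2$ and correlated latents. We write $S+v$ and $S-v$ for adding and deleting one variable.

```
Washdown(O)
W1  N ← 0;  S ← O
W2  repeat
W3     R ← PurifyOne(S, S);  T ← S − R
W4     if s(T) ≠ 0 or |T| ≤ 3:  T ← S;  R ← ∅
W5     for I = N, ..., 1:
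          (D, D') ← PurifyTwo(T_I, T)
          if R ≠ ∅:  R ← R ∪ D'
          T_I ← T_I − D
          if I = N:  T ← T ∪ D
          T ← T − D'
W6     if |T| ≥ 2 and s(T_I ∪ T) = 0 for some I ≤ N:
          add T to the first such T_I
       else if |T| ≥ 3:  N ← N + 1;  T_N ← T
W7     S ← R
W8  until S = ∅;  return T_1, ..., T_N
```

Table 1: The main loop, with the merging step written in line. We call each pass a *round*.

```
PurifyOne(S, V)
    while s(S) > 0 and V ≠ ∅:
       delete from S and V some v ∈ V minimizing s(S − v)
    return the set of deleted variables

PurifyTwo(S1, S2)
P1  if s(S1, S2) = 0:  return (∅, ∅)
P2  C1 ← S1;  for each v ∈ S2:  C1 ← C1 − PurifyOne(C1 + v, C1)
    D ← S1 − C1
P3  C2 ← S2 ∪ D;  C2 ← C2 − PurifyOne(C2, C2)
P4  choose any v ∈ C1;  C2 ← C2 − PurifyOne(C2 + v, C2)
P5  while s(C1, C2) > 0:
       delete from C2 some v minimizing s(C1, C2 − v)
    return (D, (S2 ∪ D) − C2)
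```

Table 2: The two purification procedures.

## 2 Correctness of Washdown

The true model is a linear structural equation model with an acyclic graph $G_T$, whose nodes are the latents and the observed variables $\mathbf O$. Directed edges carry coefficients, and bidirected edges carry error covariances. Let $\Sigma=(\sigma_{xy})$ be the covariance matrix of $\mathbf O$.

An observed child $x$ of a latent $L$ is a *pure* indicator of $L$ if $L\to x$ is the only edge at $x$. It is *almost pure* if every edge at $x$ joins it to $L$. This also permits $L\leftrightarrow x$, the common cause impurity of Spirtes, Glymour and Scheines (2000, Chapter 10).

For distinct $x,y,z,w\in\mathbf O$, the *tetrad* $\langle xy|zw\rangle$, with *sides* $\{x,y\}$ and $\{z,w\}$, is the equation
$$\sigma_{xz}\sigma_{yw}=\sigma_{xw}\sigma_{yz}.$$
Each set of four variables, or *quartet*, has three tetrads. A one-factor model entails all tetrads on its variables. A pure two-factor model entails those with a side inside one cluster. The *tetrad count* of a candidate model is the number of tetrads that it entails and that fail in $\Sigma$.

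Our assumptions are as follows:

- **(A1)** Every observed variable has a latent parent, and every latent has at least three pure indicators.
- **(A2)** $\Sigma$ is known and faithful to $G_T$: a tetrad that holds in $\Sigma$ holds for all parameter values.

Purity in (A1) refers to the whole of $G_T$. This is how the draft's proof uses the word, reserving "relatively pure" for purity within a subset. Example 3 examines that weaker reading.

Call $x$ and $y$ *twins*, written $x\sim y$, if $x=y$ or if $\langle xy|zw\rangle$ holds for all distinct $z,w\in\mathbf O-\{x,y\}$. A pair of non-twins is *mixed*.

**The amended score.** *The score $s$ of a candidate model is the number of tetrads that it entails and whose two sides are both mixed.*

This score is determined by which tetrads fail in $\Sigma$. It charges for every entailed tetrad that fails, and possibly for some that hold.

The first lemma contains all the linear modeling in the proof.

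**Lemma 1** *Under (A1) and (A2), $\sim$ is an equivalence relation. Its classes of size at least three, called* large *classes, correspond one-to-one to the latents. The class of $L$ contains every pure indicator of $L$ and consists of almost pure indicators of $L$.*

**Proof of Lemma 1:**

If $x$ is a pure indicator of $L$ with coefficient $\lambda_x$, then $\sigma_{xw}=\lambda_x\,\mathrm{Cov}(L,w)$ for every $w\ne x$. So pure indicators of the same latent are twins.

Now let $x\ne y$ be twins. Let $L$ be any latent parent of $x$, and let $p\notin\{x,y\}$ be a pure indicator of $L$. By (A2),
$$\sigma_{xp}\sigma_{yw}=\sigma_{xw}\sigma_{yp}\qquad\text{for all } w\in\mathbf O-\{x,y,p\} \tag{1}$$
holds for all parameter values. We use the standard device of testing an identity at convenient values. To *keep* some edges means to give them value $1$ if directed and $1/2$ if bidirected, with all other edges set to $0$ and all error variances set to $1$.

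(a) *$L$ is the only latent parent of $x$ and of $y$.* Suppose $y$ has a latent parent $L'\ne L$, and take a pure indicator $w\notin\{x,y\}$ of $L'$. Keep $L\to x$, $L\to p$, $L'\to y$ and $L'\to w$. Then (1) reads $1=0$. Since $y$ has a latent parent and $L$ was an arbitrary latent parent of $x$, the claim follows.

(b) *No edge joins $x$ to a node $v\notin\{y,L\}$.* Suppose one does. Let $w=v$ if $v$ is observed, and let $w$ be a pure indicator of $v$ if $v$ is latent. In both cases $w\notin\{x,y,p\}$. Keep that edge, the edges from $L$ to $x,y,p$, and $v\to w$ if $v$ is latent. Then $\sigma_{xp}=\sigma_{yp}=1$. But $(\sigma_{xw},\sigma_{yw})$ is $(2,1)$, $(1,0)$ or $(1/2,0)$, according as the edge is $x\to v$, $v\to x$ or $x\leftrightarrow v$. This contradicts (1).

(c) *If $x\leftrightarrow L$, then no observed $w\notin\{x,y\}$ has $w\leftrightarrow L$.* Otherwise keep these two edges and the edges from $L$ to $x,y,p$. Then (1) reads $\frac32\cdot\frac12=\frac12\cdot1$.

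Suppose $x\sim y\sim z$, with the three variables distinct. By (a) they have the same latent parent $L$. By (b), applied to both pairs, the only neighbor of $y$ is $L$. By (b) again, the same holds for $x$ and $z$, so all three are almost pure. By (c), at least two of them are pure.

If $x$ and $z$ are pure, they are twins. Otherwise $y$ and, say, $z$ are pure. Exchanging $y$ and $z$ is then a symmetry of $G_T$, and it carries the entailed relation $x\sim y$ to $x\sim z$. Hence $\sim$ is transitive.

The same argument shows that a large class consists of almost pure indicators of one latent and includes a pure one. It therefore includes all the pure ones. Conversely, by (A1), the pure indicators of each latent lie in a large class. $\square$

From now on we use only the partition into classes. The score $s(S)$ counts the ways of choosing two disjoint mixed pairs in $S$. The score $s(S_1,S_2)$ counts such choices in $S_1\cup S_2$ with at least one pair inside $S_1$ or inside $S_2$. This gives three facts.

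- **(F1)** If all members of $S$ but at most one lie in one class, then $s(S)=0$. If $S$ has two members in a class and two outside it, then $s(S)>0$.
- **(F2)** If $S$ does not contain three twins, then $s(S)=0$ exactly when $|S|\le3$. Indeed, any four members either are pairwise mixed or fall under the second half of (F1).
- **(F3)** If $P$ is a large class and $C\cap P=\emptyset$, then $s(P,C)=0$ exactly when $C$ lies in one class or $|C|\le2$. Indeed, a counted tetrad needs a mixed pair in $C$, and a third member of $C$ to pair with some other variable.

The next lemma says that greedy purification preserves a largest class.

**Lemma 2** *Let $S'=S-\mathtt{PurifyOne}(S,S)$. If $S$ does not contain three twins, then $|S'|\le3$. Otherwise $S'=(K\cap S)\cup Y$, where $K$ is a class maximizing $|K\cap S|$ and $|Y|\le1$. In the latter case $|S'|\ge4$ unless $S'=S$.*

**Proof of Lemma 2:**

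The procedure ends with $s(S')=0$, so the first claim is (F2).

Consider a step with current set $U$, where $s(U)>0$, and measure class sizes within $U$. Let $p$ lie in a class of the maximum size $t\ge3$, and let $v$ lie in a class of size $r<t$. We show that deleting $v$ is strictly better than deleting $p$.

Put $W=U-\{p,v\}$. For $y\in W$, let $e(y)$ be the number of mixed pairs in $W-y$. Adding a variable $u$ to $W$ raises the score by the sum of $e(y)$ over $y\in W$ with $y\not\sim u$. Hence
$$s(U-p)-s(U-v)=\sum_{y\in W,\ y\sim p}e(y)\;-\sum_{y\in W,\ y\sim v}e(y).$$
The first sum has $t-1$ terms and the second has $r-1$. Each term of the first is at least each term of the second, because deleting a member of a larger class destroys fewer mixed pairs. The terms of the first are also positive: $W-y$ contains a twin of $p$ because $t\ge3$, and a non-twin of $p$ by (F1). So the difference is positive.

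Thus a largest class loses a member only when all classes present have size $t$. There are then at least two of them, since $s(U)>0$. So the maximum size never changes, and $S'$ contains a whole largest set $K\cap S$.

By (F1), at most one other variable remains. If anything was deleted, (F1) also gives two variables outside $K$ before the last deletion, so one does remain. $\square$

The last lemma says that a single comparison expels the misplaced variables from both clusters.

**Lemma 3** *Let $P$ be a large class, and let $P,X,T$ be disjoint, with $|X|\le1$ and $T\neq\emptyset$. Let $(D,D')=\mathtt{PurifyTwo}(P\cup X,T)$ and $T'=(T\cup X)-D'$. Then $D=X$. If $T\cup X$ contains three twins, then $T'$ is a largest set of twins in $T\cup X$. Otherwise $|T'|\le2$.*

**Proof of Lemma 3:**

If $X=\{x\}$, the score at P1 counts $\langle px|p'v\rangle$ for distinct $p,p'\in P$ and any $v\in T$. So a return at P1 means $X=\emptyset$, and the conclusion follows from (F3).

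Otherwise we use the following consequence of (F1). Let $Q$ consist of at least three twins. Let $Y$ and $v\notin Y$ lie outside their class, with $|Y|\le1$. Then
$$\mathtt{PurifyOne}\big((Q\cup Y)+v,\ Q\cup Y\big)=Y, \tag{2}$$
because deleting $Y$ gives score zero, while for $Y\ne\emptyset$ deleting a member of $Q$ does not.

By (2), line P2 gives $C_1=P$ and $D=X$. If $T\cup X$ contains three twins, Lemma 2 shows that P3 leaves a largest set $Q$ of twins and at most one other variable. By (2), P4 then leaves exactly $Q$. If $T\cup X$ does not contain three twins, neither does the set $C_2+v$ in P4, so (F2) gives $|C_2|\le2$ after that line. In both cases P5 does nothing, by (F3). $\square$

We can now prove the main result.

**Theorem 1** *Assume (A1) and (A2), and run Washdown with the amended score. However ties and arbitrary choices are resolved, it halts and returns exactly one cluster for each latent of $G_T$. The cluster of $L$ contains every pure indicator of $L$ and consists of almost pure indicators of $L$. The output is thus a correct almost pure measurement model that includes all the latents.*

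**Proof of Theorem 1:**

We show that the following holds after every round but the last:

> The sets $T_1,\dots,T_N,S$ partition $\mathbf O$. The clusters $T_1,\dots,T_{N-1}$ are large classes, and $T_N=P\cup X$ for a large class $P$ and a set $X$ with $|X|\le1$.

By Lemma 2, the first round gives $T_1=P\cup X$ and $S=\mathbf O-T_1$, as required. If $S$ is empty, then $P$ is the only large class, so there is only one latent. No member of $P$ is adjacent to an observed variable, so a variable in $X$ is also almost pure, and the output is correct.

In a later round, put $U=S\cup X$. This is the union of the classes not yet found. By Lemma 2, there are two cases after W4.

- *$S$ contains three twins.* Then $T$ consists of $Q\cap S$, for a large class $Q\subseteq U$, and at most one other variable. So $T\cup X$ consists of $Q$ and at most two other variables.
- *$S$ does not contain three twins.* Then $T=S$ and $R=\emptyset$, so $T\cup X=U$. Any large class in $U$ must meet $X$, so $U$ contains at most one large class $Q$.

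Apply Lemma 3 to the step $I=N$ of W5. It leaves $T_N=P$. It also leaves $T=Q$ if $Q$ exists, and $|T|\le2$ otherwise. By (F3), the steps $I<N$ change nothing. By (F1), no merge occurs at W6. So $Q$, if it exists, becomes the next cluster.

If $R$ was nonempty after W4, we are in the first case. The new $S$ is $R\cup D'=U-Q$, where $D'$ comes from the step $I=N$, and the invariant is restored.

If $R$ was empty, the algorithm halts. In that event $T\cup X$ was all of $U$, so no large class remains unfound. The clusters are exactly the large classes, and Lemma 1 gives the conclusion.

Every round but the last finds a new large class, so the algorithm does halt. $\square$

For one natural family of models, the amendment makes no difference.

**Corollary 1** *Assume (A1) and (A2). Suppose also that (i) the graph leaves the covariance matrix $\Phi$ of the latents unrestricted, and (ii) every edge at an observed variable is a directed edge from a latent. Then Theorem 1 holds with the tetrad count as the score.*

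**Proof of Corollary 1:**

It suffices to show that $\langle xy|zw\rangle$ fails whenever both sides are mixed, since the two scores are then equal. The variables $x,y$ are not pure indicators of a single latent, so by (ii) they have respective latent parents $a\ne b$. Likewise $z,w$ have respective latent parents $c\ne d$.

Set these four coefficients to $1$ and all other coefficients into observed variables to $0$. The tetrad becomes $\phi_{ac}\phi_{bd}=\phi_{ad}\phi_{bc}$, which by (i) is not an identity. By (A2), it fails in $\Sigma$. $\square$

## 3 Counterexamples

The first two examples satisfy (A1) and, with generic parameters, (A2). They refute the draft's theorem for the tetrad count, however ties are broken. They also show that neither (i) nor (ii) can be dropped from Corollary 1.

Call a quartet *bad* if one of its tetrads fails. Two pure indicators from each of two latents always form a bad quartet. Indeed, one of their tetrad differences is a nonzero multiple of the determinant of the covariance matrix of those latents.

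**Example 1 (no impurities).** Take latents $B\leftarrow A\to C$, with 40, 3 and 3 pure indicators for $A$, $B$ and $C$ respectively. Let the one-factor score charge each bad quartet any amount between 1 and 3, and charge nothing else. This covers the tetrad count. It also covers counting only two tetrads per quartet, which suffice to generate all polynomial constraints of a one-factor model (Drton, Sturmfels and Sullivant, 2007).

The indicators of $A$, together with one indicator each of $B$ and $C$, form an exact one-factor model with factor $A$. So every bad quartet contains two indicators of $B$ or two of $C$.

Call an indicator of $B$ or $C$ *paired* while another indicator of its latent remains. As long as all indicators of $A$ remain, a paired variable lies in at least $\binom{40}2=780$ bad quartets. Any other variable lies in at most $6\cdot43=258$. Since $3\cdot258<780$, the first round deletes paired variables, and only those, until none is left.

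The second round therefore starts with two indicators of $B$ and two of $C$. These form a bad quartet, so purification leaves three variables and W4 sets $R=\emptyset$. The algorithm halts after this round, with at most two clusters for three latents.

The first cluster contains two misplaced variables, so the example also contradicts the draft's Lemma 4.

**Example 2 (freely correlated latents).** Take latents $A\to B$. Give $A$ pure indicators $P=\{p_1,p_2,p_3\}$ and a set $J$ of $n$ further indicators, with $n$ large. Give $B$ pure indicators $b_1,b_2,b_3$ and one further indicator $c$. Add $c\leftrightarrow j$ for every $j\in J$, and use the tetrad count.

Every bad quartet contains $c$ or two of the $b_i$, and $c$ forms a bad quartet with any three members of $J$. So $c$ lies in at least $\binom n3$ bad quartets, and every other variable lies in $O(n^2)$. Once $c$ is gone, and while two $b_i$ remain, each of them lies in at least $\binom n2$ bad quartets and every other variable in $O(n)$. Hence:

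> $(*)$ Purifying either $\mathbf O$ or $J\cup\{b_1,b_2,b_3,c\}$ deletes exactly $c$ and two of the $b_i$.

The first round thus gives, say, $T_1=P\cup J\cup\{b_1\}$. The second has $T=\{b_2,b_3,c\}$ and $R=\emptyset$. Since $\langle p_1b_1|p_2b_2\rangle$ fails, $\mathtt{PurifyTwo}$ reaches P2. There, testing $b_2$ or $b_3$ deletes only $b_1$, if it is still present.

Now consider the test of $c$, while some $j\in J$ remains. A failing tetrad that involves $p_1$ but not $j$ still fails when $j$ replaces $p_1$. To see this, set the error covariance of $j$ and $c$ to zero and use (A2). Moreover, $\langle jp_2|cp_3\rangle$ fails while $\langle p_1p_2|cp_3\rangle$ holds. So deleting $j$ is strictly better than deleting $p_1$, and likewise $p_2$ or $p_3$. All of $J$ is therefore deleted, and so is $b_1$ if still present.

Thus P2 ends with $C_1=P$ and $D=J\cup\{b_1\}$. By $(*)$, P3 leaves $J$ and a single $b_i$. These fit a one-factor model together with $P$, so P4 and P5 do nothing and W6 merges them into $T_1$. Since $R=\emptyset$, the algorithm halts with one cluster for two latents.

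**Example 3 (relative purity is not enough).** The wording of the draft's Theorem 1 could be read as requiring only three indicators per latent that become pure when the other variables are deleted. Take one latent with four indicators, all of variance 10, with $\sigma_{12}=2$ and all other covariances equal to 1. Two models generate this matrix, each with latent variance 1 and each satisfying (A2):

- loadings $1,1,1,1$, with error covariance $1$ on $x_1\leftrightarrow x_2$;
- loadings $\sqrt2,\sqrt2,1/\sqrt2,1/\sqrt2$, with error covariance $1/2$ on $x_3\leftrightarrow x_4$.

Both satisfy the weaker requirement, but every triple contains the impure pair of one of them. Under this reading, no algorithm can always report three indicators per latent with no impurity among them in the true graph.

## 4 Implementation issues

The twin relation can be computed once, by checking the $O(|\mathbf O|^4)$ tetrads. The tetrad count already checks all of them at the first call of $\mathtt{PurifyOne}$. Every later value of the amended score depends only on class sizes within the candidate clusters.

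The amended score does use covariances with variables outside the candidate model, so it is no longer a measure of fit to that model's marginal. Also, once the twin classes are known, Lemma 1 already identifies the clusters. Theorem 1 shows that Washdown recovers them, but it offers no computational advantage over reading them off directly.

## 5 Discussion

The failure in Example 1 rests on a known phenomenon: a latent can separate observed variables without being their parent (see Silva, 2010). A one-factor fit therefore does not certify a cluster. Silva, Scheines, Glymour and Spirtes (2003, 2006) handle this with tests on six variables, in different algorithms designed for the relatively pure setting. Here it is handled by testing each pair against all remaining variables.

We have not ruled out that some other score, using only the candidate's marginal, makes Washdown correct under (A1) and (A2). All our results concern the population covariance matrix, and we make no claim about $\chi^2$ scores or finite samples.

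## References

Bing, X., Bunea, F. and Wegkamp, M. (2020) "Detecting approximate replicate components of a high-dimensional random vector with latent structure". arXiv:2010.02288.

Drton, M., Sturmfels, B. and Sullivant, S. (2007) "Algebraic factor analysis: tetrads, pentads and beyond". *Probability Theory and Related Fields* 138, 463–493.

Kummerfeld, E. and Ramsey, J. (2016) "Causal clustering for 1-factor measurement models". *Proceedings of KDD 2016*.

Silva, R. (2002) "The structure of the unobserved". Technical report CMU-CALD-02-102, Carnegie Mellon University.

Silva, R. (n.d.) "The New Washdown Algorithm (First Draft)". Manuscript, Carnegie Mellon University.

Silva, R. (2010) "Measuring latent causal structure". arXiv:1001.1079.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2003) "Learning measurement models for unobserved variables". *Proceedings of UAI 2003*. arXiv:1212.2516.

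Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006) "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* 7, 191–246.

Spirtes, P., Glymour, C. and Scheines, R. (2000) *Causation, Prediction, and Search*, 2nd edition. MIT Press.
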